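# Greedy Sampling and k-Determinantal Point Processes: A Total Variation Threshold, and Better Designs Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes of fixed size (k-DPPs) are a standard model for well-spread random designs. A cheap substitute draws each new point proportionally to the posterior variance of a Gaussian process. Grosse et al. (2024) bounded the score of this greedy sampler and left open how close it is to the k-DPP in distribution. We locate the transition for stationary kernels with lengthscale $\lambda$ on $[0,1]^D$. Let $k^*=\lambda^{-3D/4}$ for $D\le4$ and $k^*=\lambda^{-(2D+1)/3}$ for $D\ge4$. The total variation distance tends to $0$ for $k\ll k^*$ and to $1$ for $k\gg k^*$. The second statement holds without any upper limit on $k$ for isotropic Matérn kernels, and at every bounded density of points for a broad class of kernels. We then show that at high density the greedy sampler gives better designs than the process it approximates. For Matérn kernels, the exact k-DPP leaves holes of the same order as independent sampling, while the greedy holes are asymptotically smaller. For the square-exponential kernel, greedy sampling makes the posterior variance uniformly small with an exponentially smaller oversampling factor.

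## 1 INTRODUCTION

A k-DPP draws $k$ points with probability proportional to the determinant of their kernel Gram matrix. Nearby points make this determinant small, so the samples are evenly spread. This has made k-DPPs a common choice of design in quadrature, regression and Bayesian optimization.

Exact sampling is comparatively involved. Hennig and Garnett (2016) and Grosse et al. (2024) therefore studied a sequential scheme that draws each point proportionally to the current posterior variance. The same scheme is known as adaptive sampling or randomly pivoted Cholesky. Grosse et al. view it as greedy maximization of a score whose optimum is the k-DPP, and they prove a $(1-1/e)$ guarantee for that score. They pose closeness in total variation as future work, and suggest that the two processes differ noticeably only when the domain is densely filled.

This leaves two questions. When can a greedy sample stand in for an exact one? And when it cannot, what is lost?

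After fixing notation in §2, we address the first question in §3. The two distributions become asymptotically singular while the domain is still almost empty, at a threshold whose exponent changes in dimension four. We turn to the second question in §4, where we prove three separations in design quality, all in favor of the greedy sampler. Earlier work is discussed in §5, and all proofs are in the appendix.

## 2 DPPs AND GREEDY SAMPLING

Let $\ell$ be a continuous positive semi-definite kernel with $\ell(x,x)=1$ on a cube $\mathbb X$ of volume $V$. For a finite set $X$ with Gram matrix $L_X$, the posterior variance and its integral are

$$v_X(x)=\frac{\det L_{X\cup x}}{\det L_X},\qquad T(X)=\int_{\mathbb X}v_X(x)\,dx .$$

The k-DPP, listed in uniformly random order, has density

$$p(x_1,\dots,x_k)=\frac{\det L_X}{Z_k},\qquad Z_k=\int_{\mathbb X^k}\det L_X\,dx .$$

The greedy sampler draws $x_{i+1}$ with density $v_{X_{1:i}}/T(X_{1:i})$, where $X_{1:i}=\{x_1,\dots,x_i\}$. Its joint density is

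$$\pi(x_1,\dots,x_k)=\frac{\det L_X}{W},\qquad W=\prod_{i=0}^{k-1}T(X_{1:i}). \tag{1}$$

We write $d_{\rm TV}$ for the total variation distance between the two laws of the *unordered* set $X$.

Our main interest is in kernels $\kappa((x-y)/\lambda)$ on $[0,1]^D$ with $0<\lambda\le1$. We rescale so that $\ell(x,y)=\kappa(x-y)$ on $\mathbb X=[0,n]^D$ with $n=1/\lambda$. The volume and the density of points are then

$$V=\lambda^{-D},\qquad \rho=k/V .$$

**Assumption A.** *We have $\kappa(x)=\int e^{i\omega\cdot x}s(\omega)\,d\omega$ for an even, bounded, continuous and strictly positive probability density $s$, and $\int|x|\,\kappa(x)^2dx<\infty$.*

This covers the square-exponential kernel $\kappa(x)=e^{-|x|^2/2}$, the isotropic Matérn kernels $s(\omega)\propto(2\nu+|\omega|^2)^{-\nu-D/2}$ with $\nu>0$, and products of one-dimensional Matérn kernels. Throughout, $\kappa$ and $D$ are fixed, and $c,C$ are positive constants that may depend on them.

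## 3 DISTANCE BETWEEN THE DISTRIBUTIONS

### 3.1 Motivation

By Eq. (1), the likelihood ratio of the unordered greedy sample to the k-DPP is

$$R(X)=\frac{Z_k}{k!}\sum_{\text{orders of }X}\frac1W . \tag{2}$$

The determinants have cancelled, so only the fluctuations of $T$ matter. For a projection kernel, $T(X)$ depends only on $|X|$ and the greedy sampler is exact (Hough et al., 2006).

A heuristic suggests the general answer. An isolated point lowers $T$ by a fixed amount. The exceptions are about $k\rho$ points with a close neighbor and about $k\lambda$ points near the boundary. Each exception moves $\log R$ by order $\rho$. The variance of $\log R$ should therefore be of order

$$\sigma^2:=k\rho^2(\rho+\lambda)=k^4\lambda^{3D}+k^3\lambda^{2D+1}. \tag{3}$$

This quantity is of order one when $k$ is of order

$$k^*=\min\{\lambda^{-3D/4},\ \lambda^{-(2D+1)/3}\}.$$

Close pairs determine $k^*$ for $D<4$, and the boundary determines it for $D>4$.

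### 3.2 Approximation Guarantees

Our upper bound does not need stationarity. Let $\Lambda$ be an upper bound on the largest eigenvalue of the integral operator of $\ell$. Let $G(x)=\int_{\mathbb X}\ell(x,y)^2dy$, and let $\tau^2$ be the variance of $G(x)/\Lambda$ for a uniformly random $x\in\mathbb X$.

**Theorem 1.** *If $\theta:=k\Lambda/V\le1/2$, then*

$$d_{\rm TV}^2\le30\,k\,\theta^2(\theta+\tau^2).$$

The same proof applies to a finite ground set with weights. It thus covers every positive semi-definite matrix, with the diagonal absorbed into the weights.

### 3.3 The Threshold

**Theorem 2.** *Under Assumption A, let $k$ and $\lambda\in(0,1]$ vary along any sequence.*

1. *We have $d_{\rm TV}\le C\sigma$. In particular, $d_{\rm TV}\to0$ if $k/k^*\to0$.*
2. *If $k/k^*\to\infty$, then $d_{\rm TV}\to1$ in each of the following cases:*
   - *(a) $\rho$ is bounded;*
   - *(b) $\kappa$ is an isotropic Matérn kernel, with no restriction on $\rho$;*
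   - *(c) $\kappa$ is square-exponential and $\rho\le c(\log V)^{D/(2D+2)}$, for a small constant $c$.*

For $D\le4$ the transition takes place at density $\rho=V^{-1/4}$, which tends to zero.

The difficulty in part 2 is that $R$ is a sum over $k!$ orders, which we cannot evaluate. Instead we find a local move, made inside an otherwise empty box, that raises $\log R$ by order $\rho$. The k-DPP offers many places for this move. A summation by parts then shows that $\log R$ cannot remain in a bounded interval, which forces singularity. Cases (b) and (c) also use the results of the next section.

## 4 QUALITY OF THE DESIGNS

The expected integrated variance of an exact sample of size $i$ is $\bar T_i=Z_{i+1}/Z_i$. Hence Eq. (1) can be written as

$$\prod_{i=0}^{k-1}\frac{T(X_{1:i})}{\bar T_i}=\frac{p(x_1,\dots,x_k)}{\pi(x_1,\dots,x_k)} . \tag{4}$$

Under the greedy sampler, the logarithm of the right side has mean $-D_{\rm KL}(\pi\|p)\le0$. In this averaged sense, any divergence between the ordered laws is a gain in integrated variance. We now show that the advantage of the greedy sampler can be unbounded.

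### 4.1 One Dimension

**Theorem 3.** *Consider the square-exponential kernel on $[0,1]$ with a fixed lengthscale $\lambda$. There are an absolute constant $c>0$ and a constant $C_\lambda$ such that, with probability at least $1-e^{-k}$, the greedy sample satisfies*

$$\Big(\prod_{i=0}^{k-1}\frac{T(X_{1:i})}{\bar T_i}\Big)^{1/k}\le C_\lambda\,k^{-c}.$$

In geometric mean over the sample sizes, the greedy sampler thus beats the expected performance of the exact process by a power of $k$. The idea is that its sampling density cannot be nearly flat on an interval at two consecutive visits to that interval. Each of the roughly $\log k$ spatial scales then contributes a factor $e^{-ck}$ to Eq. (4).

### 4.2 Multivariate Designs

The next two results compare the processes at a single sample size and with high probability. Let $h(X)=\sup_x\operatorname{dist}(x,X)$ be the fill distance, measured in the unit cube.

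**Theorem 4.** *Let $\kappa$ be an isotropic Matérn kernel, $\rho\ge1$ and $k\to\infty$. With probability tending to one, uniformly in $\lambda$,*

$$\text{k-DPP:}\qquad h\ge c\,k^{-1/D}(\log k)^{1/D},$$

$$\text{greedy:}\qquad h\le C\,k^{-1/D}\Big[(\log k)^{1/(D+2\nu)}+\big(\rho^{-2\nu/D}\log k\big)^{1/D}\Big].$$

For a fixed lengthscale, the last term is negligible. Independent uniform points have fill distance of order $(\log k/k)^{1/D}$ (Reznikov and Saff, 2016). The exact k-DPP therefore improves on them by at most a constant factor, for every smoothness $\nu$. The greedy sampler improves the exponent of the logarithm, and this exponent tends to zero as $\nu$ grows.

**Theorem 5.** *Let $\kappa$ be square-exponential and $\lambda\to0$.*

1. *For the greedy sampler with $k\ge CV(\log\log V)^{D/2}$, we have $\sup_xv_X(x)\to0$ in probability.*
2. *For the k-DPP with $k\le cV(\log V)^{D/(2D+2)}$, we have $\sup_xv_X(x)\to1$ in probability.*

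Each point lowers $T$ by at most $\Lambda$, so any design needs order $V$ points to make the variance small. Between the two sample sizes in Theorem 5, the greedy design removes almost all uncertainty everywhere. An exact sample of the same size leaves a location about which almost nothing has been learned.

The reason is that the greedy sampler fills a hole at a rate proportional to the variance inside it. Under the k-DPP, the log-probability of a hole depends on this variance only through a log-determinant.

## 5 RELATED WORK

Deshpande and Vempala (2006) used Eq. (1) to prove $R\le k!$, which does not give a small total variation distance. Grigori and Xue (2026) also discuss the relation between the two samplers. To our knowledge, no total variation threshold was known. A precursor in physics is due to Widom (1966), who showed that sequential addition of hard spheres differs from equilibrium at a higher order in the density.

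The approximation error of the greedy sampler has been bounded by Chen et al. (2022), Epperly and Moreno (2023), Epperly (2026) and Divan and Gilles (2026). The preprint arXiv:2612.40473 treats continuous kernel interpolation. The trace estimate in our Lemma 4 is in the spirit of Epperly's, and the greedy halves of Theorems 4 and 5 belong to this line of work. Belhadji et al. (2020) give upper bounds for the exact continuous process. What §4 adds is a proof that the exact process does worse. The sampler in Theorem 3 is a relative of the random Leja points of Pouchol (2024).

Our tools include the spectral gap bound of Anari et al. (2019) and the negative association theorem of Borcea et al. (2009). Lemma 3(b) is a form of the known formula for the expected projection under volume sampling, and the interpolation estimate in Lemma 2 is classical (Wu and Schaback, 1993). Proving anti-concentration through cheap perturbations is a familiar idea from Malliavin calculus; see also Chatterjee (2019).

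## 6 CONCLUSION

We located the sample size at which greedy sampling stops being a k-DPP. Below it, the two are asymptotically indistinguishable. Far above it, the greedy sampler is better in the senses of §4, so a user who wants coverage can lose by paying for exact samples.

For isotropic Matérn kernels, the threshold statement covers all sample sizes. We have not proved singularity for the square-exponential kernel beyond the density in Theorem 2(c), nor for product Matérn kernels with $D\ge2$ at unbounded density. The results are asymptotic, and the exponent that our proof gives in Theorem 3 is very small.

## References

N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.

A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.

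J. Borcea, P. Brändén and T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22, 2009.

S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 47, 2019.

Y. Chen, E. Epperly, J. Tropp and R. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. *RANDOM*, 2006.

R. Divan and M. A. Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287, 2026.

E. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

E. Epperly and E. Moreno. Kernel quadrature with randomly pivoted Cholesky. *NeurIPS*, 2023.

L. Grigori and Z. Xue. Incremental column subset selection via conditional determinantal point processes. arXiv:2609.20556, 2026.

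J. Grosse, R. Fischer, R. Garnett and P. Hennig. A greedy approximation for k-determinantal point processes. *AISTATS*, 2024.

P. Hennig and R. Garnett. Exact sampling from determinantal point processes. arXiv:1609.06840, 2016.

J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surveys*, 3, 2006.

C. Itzykson and J.-B. Zuber. The planar approximation II. *J. Math. Phys.*, 21, 1980.

*Kernel interpolation with continuous randomly pivoted Cholesky.* arXiv:2612.40473.

C. Pouchol. Random Leja points. Preprint, 2024.

A. Reznikov and E. Saff. The covering radius of randomly distributed points on a manifold. *Int. Math. Res. Not.*, 2016.

B. Widom. Random sequential addition of hard spheres to a volume. *J. Chem. Phys.*, 44, 1966.

Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. *IMA J. Numer. Anal.*, 13, 1993.

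# Supplementary Materials

## A NOTATION AND CITED RESULTS

Write $\ell(x,y)=\langle\phi_x,\phi_y\rangle$ with unit vectors $\phi_x$ in the reproducing kernel Hilbert space. Let $P_X$ be the projection onto the span of $\{\phi_x:x\in X\}$. For $B\subseteq\mathbb X$ put $\Sigma_B=\int_B\phi_x\phi_x^\top dx$, and let $\Sigma=\Sigma_{\mathbb X}$. Then

$$v_X(x)=1-\|P_X\phi_x\|^2,\qquad T(X)=V-\operatorname{tr}(\Sigma P_X).$$

The operator $\Sigma_B$ has the same nonzero eigenvalues as the integral operator of $\ell$ on $L^2(B)$. By the Cauchy–Binet formula,

$$Z_m(B):=\int_{B^m}\det L_X\,dx=m!\,e_m(\Sigma_B), \tag{5}$$

where $e_m$ is the elementary symmetric function of the eigenvalues.

Under Assumption A, Gram matrices of distinct points are invertible. We then take $\Lambda=(2\pi)^D\sup s$, which also bounds the integral operator on all of $\mathbb R^D$.

We use two facts about k-DPPs on finite sets. Both hold because these measures are strongly Rayleigh.

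**Proposition 1** (Anari et al., 2019). *The chain that deletes a uniformly chosen point and resamples it has spectral gap at least $1/k$. Consequently, for any functions $F$ on $k$-sets and $F^\circ$ on $(k-1)$-sets,*

$$\operatorname{Var}_pF\le\mathbb E_p\sum_{x\in X}\big(F(X)-F^\circ(X\setminus x)\big)^2 .$$

**Proposition 2** (Borcea et al., 2009). *A k-DPP is negatively associated. In particular, for disjoint regions $B_1,\dots,B_q$,*

$$p(\text{all }B_i\text{ are empty})\le\prod_ip(B_i\text{ is empty}).$$

Applying these on finer and finer grids extends them to the cube, by convergence of Riemann sums. This covers regions that are cubes, and bounded functions that are continuous almost everywhere on $\{\det L_X>0\}$. We use no others.

## B AUXILIARY LEMMAS

**Lemma 1.** *If $v_U(x)>0$, then $T(U)-T(U\cup x)$ lies in $[0,\Lambda]$ and differs from $G(x)$ by at most $\Lambda\|P_U\phi_x\|$. In particular, exchanging one point for another changes $T$ by at most $\Lambda$.*

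*Proof.* Let $f$ be the unit vector in the direction of $(I-P_U)\phi_x$. The decrease equals $\langle f,\Sigma f\rangle$, while $G(x)=\langle\phi_x,\Sigma\phi_x\rangle$. The operator $ff^\top-\phi_x\phi_x^\top$ has rank at most two and eigenvalues $\pm\|P_U\phi_x\|$. Now use $0\preceq\Sigma\preceq\Lambda I$. ∎

For the rest of this section, Assumption A is in force. Put $\rho_+=\max(\rho,1)$ and $\mathbb H=\{x\in\mathbb X:x_1\ge n/2\}$, and define

$$T_*=\inf_{|U|\le k}\int_{[0,n/2]^D}v_U(x)\,dx,\qquad t=k/T_* .$$

**Lemma 2.**

*(a) If $\rho\le\rho_0$, then $T_*\ge cV$ and $t\le C\rho$, with constants depending on $\rho_0$.*

*(b) For an isotropic Matérn kernel, let $\alpha=1+2\nu/D$. Then $t\le C\rho_+^\alpha$, and $\log\det(I+u\Sigma)\le CVu^{1/\alpha}$ for all $u>0$.*

*(c) For the square-exponential kernel, $t\le\exp(C\rho_+^{2/D})$, and $\log\det(I+u\Sigma)\le CV(\log u)^{1+D/2}$ for $1\le\log u\le n^2$.*

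*Proof.* Let $m=\lceil\rho_+V\rceil\ge k$. On $[0,n/2]^D$, take the Dirichlet sine modes with all indices at most $\lceil(2m)^{1/D}\rceil$, extended by zero. Their span has dimension at least $2m$. Each $f$ in it satisfies $\|\nabla f\|_2\le\omega_0\|f\|_2$, where $\omega_0=C\rho_+^{1/D}$. At least three quarters of the Fourier energy of $f$ therefore lies in $|\omega|\le2\omega_0$.

By the min-max principle, the $2m$-th eigenvalue of the integral operator on this cube is at least $c\min_{|\omega|\le2\omega_0}s(\omega)$. Since $P_U$ has rank at most $m$, the quantity $T_*$ is at least the sum of the eigenvalues after the $m$-th. Hence

$$T_*\ge c\,\rho_+V\min_{|\omega|\le2\omega_0}s(\omega).$$

This proves (a) and the bounds on $t$ in (b) and (c).

For the Matérn determinant, divide $\mathbb X$ into cells of side $a$. In each cell use tensor polynomial interpolation of a fixed degree $d\ge\nu$, and let $U$ be the set of all nodes. The interpolation error for $e^{i\omega\cdot x}$ is at most $C\min\{1,(a|\omega|)^{d+1}\}$. Thus

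$$v_U(x)\le C\int\min\{1,(a|\omega|)^{2d+2}\}\,|\omega|^{-2\nu-D}d\omega\le Ca^{2\nu}.$$

Since $|U|\le CV/a^D$, the eigenvalues $\mu_i$ of $\Sigma$ satisfy $\sum_{i>j}\mu_i\le CV(V/j)^{2\nu/D}$. For bounded $j$ this follows from $\operatorname{tr}\Sigma=V\ge1$. Consequently $\mu_j\le C(V/j)^\alpha$. Comparing $\sum_j\log(1+u\mu_j)$ with an integral gives (b).

For (c), cover $\mathbb X$ by at most $(2n/b)^D$ cubes $B$ of side $b=\sqrt{\log u}$. In coordinates centered in $B$, use the features $e^{-|x|^2/2}x^\gamma/\sqrt{\gamma!}$, where $\gamma$ is a multi-index. The features of degree at least $d$ have total squared size

$$\mathbb P\big(\mathrm{Poisson}(|x|^2)\ge d\big)\le e^{2|x|^2-d}.$$

For $d=\lceil(1+D/2)\log u\rceil$ this is at most $1/u$ on $B$. Hence

$$\log\det(I+u\Sigma_B)\le d^D\log(1+u\Lambda)+b^D\le C(\log u)^{D+1}.$$

Finally, $\log\det(I+\cdot)$ is subadditive on positive operators, so we may sum over the cubes. ∎

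**Lemma 3.** *Let $B\subseteq\mathbb H$.*

*(a) We have $p(B\text{ is empty})\ge1/\det(I+t\Sigma_B)\ge e^{-t|B|}$.*

*(b) If $U$ is an $m$-DPP on $\mathbb X\setminus B$ with $m\le k$, then $\mathbb E\|P_U\phi_y\|^2\le t\int_{\mathbb X\setminus B}\ell(y,z)^2dz$ for every $y$.*

*(c) Partition $\mathbb H$ into $q$ cubes, and let $N$ be the number left empty by the k-DPP. Then $\mathbb EN\ge q\det(I+t\Sigma)^{-1/q}$ and $\operatorname{Var}N\le\mathbb EN$.*

*Proof.* Let $\Sigma'=\Sigma_{\mathbb X\setminus B}$. Integrating out one point gives $Z_m(\mathbb X\setminus B)\ge T_*Z_{m-1}(\mathbb X\setminus B)$. By Eq. (5),

$$e_{m-1}(\Sigma')\le t\,e_m(\Sigma')\qquad(1\le m\le k). \tag{6}$$

(a) Fischer's inequality states that $\det L_X\le\det L_{X\cap B}\det L_{X\setminus B}$. Together with Eq. (6), it gives

$$e_k(\Sigma)\le\sum_me_m(\Sigma_B)\,e_{k-m}(\Sigma')\le\det(I+t\Sigma_B)\,e_k(\Sigma').$$

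The probability that $B$ is empty is $e_k(\Sigma')/e_k(\Sigma)$. The second bound follows from $\operatorname{tr}\Sigma_B=|B|$.

(b) Let $(f_a)$ be a complete orthonormal eigenbasis of $\Sigma'$, with eigenvalues $\mu_a$. Add an atom of mass $\epsilon$ at $y$ to the base measure, and differentiate Eq. (5) for $m+1$ points at $\epsilon=0$. This gives

$$\mathbb E\,v_U(y)=\sum_a\langle\phi_y,f_a\rangle^2\,\frac{e_m(\mu_{-a})}{e_m(\mu)},$$

where $\mu_{-a}$ omits $\mu_a$. By Eq. (6),

$$e_m(\mu)-e_m(\mu_{-a})=\mu_ae_{m-1}(\mu_{-a})\le t\mu_ae_m(\mu).$$

Hence $1-\mathbb Ev_U(y)\le t\langle\phi_y,\Sigma'\phi_y\rangle$, which is the claim.

(c) By Proposition 2 and part (a) for $B=\mathbb H$, the product of the $q$ emptiness probabilities is at least $1/\det(I+t\Sigma)$. The AM–GM inequality gives the bound on the mean. Proposition 2 for pairs of cubes gives the bound on the variance. ∎

**Lemma 4.** *Let $\mathcal B$ be a finite family of cubes, let $w,u>0$, and let $m=\lfloor k/2\rfloor\ge1$. The probability that the greedy sample leaves some $B\in\mathcal B$ empty with $\int_Bv_X\ge w$ is at most*

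$$e^{-m}+|\mathcal B|\exp\Big(-\frac{wu}{e\det(I+u\Sigma)^{1/m}}\Big).$$

*Proof.* By Eq. (1), $\mathbb E_\pi\prod_{i<m}T(X_{1:i})=Z_m$. Since $T$ decreases along the run, Markov's inequality gives $T(X_{1:m})\le eZ_m^{1/m}$ except with probability $e^{-m}$.

Suppose this bound holds and $B$ is as in the statement. The posterior variance also decreases along the run. So each of the last $k-m\ge m$ steps missed $B$, although it had conditional probability at least $w/(eZ_m^{1/m})$ of hitting it. For a given $B$, this has probability at most $\exp(-mw/(eZ_m^{1/m}))$. Finally, Eq. (5) gives $Z_m\le m^mu^{-m}\det(I+u\Sigma)$. ∎

## C PROOF OF THEOREM 1

Let $\bar G\in[0,\Lambda]$ be the mean of $G$. For $|U|=k-1$, write out $R(U\cup x)$ by Eq. (2), and replace every factor $T(U'\cup x)$, with $U'\subseteq U$, by $T(U')-\bar G$. The result does not depend on $x$. Call it $R^\circ(U)$. All factors, old and new, are at least $V-k\Lambda\ge V/2$.

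Set

$$\delta(U,x)=\|P_U\phi_x\|+|G(x)-\bar G|/\Lambda .$$

Since $\|P_{U'}\phi_x\|\le\|P_U\phi_x\|$, Lemma 1 shows that each factor changes by at most $\Lambda\min(1,\delta)$. Each product has $k$ factors, so

$$\big|\log R^\circ(U)-\log R(U\cup x)\big|\le2\theta\min(1,\delta)\le1 .$$

For $|z|\le1$ we have $(e^{z/2}-1)^2\le ez^2/4$. Therefore

$$\big(\sqrt{R(U\cup x)}-\sqrt{R^\circ(U)}\big)^2\le e\,\theta^2\delta^2\,R(U\cup x).$$

The Cauchy–Schwarz inequality and $\mathbb E_pR=1$ give $d_{\rm TV}^2\le1-(\mathbb E_p\sqrt R)^2=\operatorname{Var}_p\sqrt R$. Proposition 1 now yields

$$d_{\rm TV}^2\le e\,k\,\theta^2\,\mathbb E\,\delta(U,x)^2 ,$$

where $U\cup x$ is a greedy sample and $x$ is a uniformly chosen member of it.

Given $U$, the point $x$ has density proportional to $v_U(x)R(U\cup x)$. By Lemma 1, $R(U\cup x)$ varies with $x$ by a factor of at most $e^{2\theta}\le e$. As $v_U\le1$ and $T(U)\ge V/2$, this conditional density is at most $2e/V$. Moreover $\int\|P_U\phi_x\|^2dx=V-T(U)\le\theta V$. Hence $\mathbb E\delta^2\le4e(\theta+\tau^2)$, and the theorem follows from $4e^2<30$. ∎

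## D PROOF OF THEOREM 2, PARTS 1 AND 2(a)

Let $G_0=\int_{\mathbb R^D}\kappa^2$, so that $0\le G(x)\le G_0\le\Lambda$.

**Part 1.** We have

$$\tau^2\le\frac1{\Lambda V}\int_{\mathbb X}(G_0-G)=\frac1{\Lambda V}\int\kappa(z)^2\,\big|\{x\in\mathbb X:x+z\notin\mathbb X\}\big|\,dz\le\frac Cn\int|z|\,\kappa(z)^2dz .$$

Thus $\tau^2\le C\lambda$. If $\Lambda\rho\le1/2$, Theorem 1 gives $d_{\rm TV}\le C\sigma$. Otherwise $\sigma^2\ge\rho^3\ge c$, and the bound is trivial.

**Part 2(a).** Assume $\rho\le\rho_0$ and $\sigma\to\infty$. Then $k,n\to\infty$. Constants may now depend on $\rho_0$. They do not depend on the box size $r$ introduced below unless they carry a subscript $r$. Put $j=2$ if $\rho\ge\lambda$, and $j=1$ otherwise.

*Step 1: two patterns of $j$ points.* Let $\mathbb X_\infty$ be $\mathbb R^D$ if $j=2$, and the half-space $\{x_1\le0\}$ if $j=1$. For a tuple $y$ of distinct points let

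$$\Gamma(y)=\int_{\mathbb X_\infty}\|P_y\phi_z\|^2dz .$$

This is continuous in $y$. We claim that it is not constant on $j$-tuples in $\mathbb X_\infty$.

For $j=1$, it equals $G_0/2$ on the boundary and tends to $G_0$ deep inside. For $j=2$, it equals $G_0$ on single points. Inverting the $2\times2$ Gram matrix gives

$$\Gamma(0,b)=2G_0+\frac{2\kappa(b)\big(G_0\kappa(b)-(\kappa*\kappa)(b)\big)}{1-\kappa(b)^2},$$

which tends to $2G_0$ as $|b|\to\infty$. The numerator does not vanish identically, because

$$\int\kappa\,(G_0\kappa-\kappa*\kappa)=(2\pi)^{2D}\Big[\Big(\int s^2\Big)^2-\int s\int s^3\Big]<0 .$$

The Cauchy–Schwarz inequality is strict here since $s$ is positive and not constant. This proves the claim.

By continuity, there are $a>0$, a product $A$ of $j$ disjoint closed cubes in $\mathbb X_\infty$, and a translation $y\mapsto y'$ of $A$ onto another such product $A'$, such that

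$$\Gamma(y')\ge\Gamma(y)+a\qquad(y\in A).$$

The Gram matrices $L_y$ are uniformly invertible on $A\cup A'$.

*Step 2: boxes.* Fix $r$ so large that $[-r,r]^D$ contains all these cubes. Let $\eta$ be the supremum of $\int_{z\notin[-r,r]^D}\kappa(x-z)^2dz$ over their points $x$. Then $\eta\to0$ as $r\to\infty$.

Place $q$ disjoint translates $B$ of $[-r,r]^D\cap\mathbb X_\infty$ in $\mathbb H$, each with its own copy of $A$ and $A'$. For $j=2$ take $q\ge c_rV$. For $j=1$ place them against the face $x_1=n$, with $q\ge c_r\lambda V$. In both cases

$$q\rho^{j+2}\ge c_r\sigma^2 . \tag{7}$$

Write $X\cap B\in A$ if $X\cap B$ consists of exactly $j$ points, one in each cube of $A$. Define

$$F(X)=\sum_B\frac{\mathbf 1\{X\cap B\in A\}}{\det L_{X\cap B}},$$

and define $F'$ in the same way from $A'$.

Put $\gamma_B=\frac{k!}{(k-j)!}Z_{k-j}(\mathbb X\setminus B)/Z_k$. For a function $f$ of $(B,U,y)$ let

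$$\langle f\rangle=\sum_B\gamma_B\int_A\mathbb E_Uf\,dy,\qquad M=\langle1\rangle,$$

where $U$ is a $(k-j)$-DPP on $\mathbb X\setminus B$. Since $Z_k(\mathbb X\setminus B)\le V^jZ_{k-j}(\mathbb X\setminus B)$, Lemmas 2(a) and 3(a) give $\gamma_B\ge c_r\rho^j$. Hence

$$M\ge c_rq\rho^j . \tag{8}$$

*Step 3: the pattern counts.* Let $\varepsilon$ be the largest value of $\|P_U\phi_x\|$ over the points $x$ of $y$ and $y'$. Lemmas 2(a) and 3(b) give

$$\langle\varepsilon^2\rangle\le C\rho\eta M . \tag{9}$$

By the definition of the k-DPP, $\mathbb E_p[Ff]=\langle\chi\,f(U\cup y)\rangle$ for bounded $f$, where

$$\chi=\frac{\det L_{U\cup y}}{\det L_U\det L_y}.$$

The Schur complement of $L_U$ in $L_{U\cup y}$ is at most $L_y$, and differs from it by at most $\varepsilon^2$ in each entry. So $0\le1-\chi\le C\varepsilon^2$. The same holds for $y'$. By Eq. (9),

$$\big|\mathbb E_p[Ff]-\langle f(U\cup y)\rangle\big|+\big|\mathbb E_p[F'f]-\langle f(U\cup y')\rangle\big|\le C\rho\eta M\|f\|_\infty . \tag{10}$$

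Deleting a point changes $F$ by at most $C$, and only if its box holds $j$ or $j+1$ points. Under $p$, each point has conditional density at most $1/T_*$ given the others. A box therefore holds at least $j$ points with probability at most $(t|B|)^j$. Proposition 1 with $F^\circ=F$ and Eq. (8) give $\operatorname{Var}_pF\le C_rq\rho^j\le C_rM$, and likewise for $F'$. Combining this with Eq. (10) for $f=1$,

$$\mathbb E_p|F-M|+\mathbb E_p|F'-M|\le C\rho\eta M+C_r\sqrt M . \tag{11}$$

*Step 4: replacing $y$ by $y'$ raises the likelihood ratio.* Let

$$\Delta=\log R(U\cup y')-\log R(U\cup y).$$

All factors of $W$ lie in $[cV,V]$, so Lemma 1 gives $|\Delta|\le C\rho$ in every case. We show that there are $\varepsilon_0>0$ and $0<c_1\le1/\rho_0$, independent of $r$, such that

$$\Delta\ge c_1\rho\qquad\text{whenever }\varepsilon,\eta\le\varepsilon_0 . \tag{12}$$

Fix an order of $U\cup y$ and the corresponding order of $U\cup y'$, with products $W$ and $W'$. A prefix consists of a set $U'\subseteq U$ and a subtuple $y_J$. We have $T(U'\cup y_J)=T(U')-\operatorname{tr}(\Sigma\Pi)$, where $\Pi$ projects onto the span of the vectors $(I-P_{U'})\phi_{y_i}$, $i\in J$.

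These vectors are within $\varepsilon$ of the $\phi_{y_i}$, so $\Pi$ is within $C\varepsilon$ of $P_{y_J}$ in trace norm. Also $\operatorname{tr}(\Sigma P_{y_J})=\Gamma(y_J)+O(\eta)$. Indeed, $\mathbb X$ and the translate of $\mathbb X_\infty$ agree inside the translate of $[-r,r]^D$, and $\|P_{y_J}\phi_z\|^2\le C\sum_i\kappa(y_i-z)^2$. Step 1 now gives

$$T(U'\cup y_J)-T(U'\cup y'_J)\ge a\,\mathbf 1\{y_J=y\}-C(\varepsilon+\eta).$$

Let $m$ be the number of prefixes in $W$ that contain all of $y$. Summing over the prefixes,

$$\log(W/W')\ge am/V-C\rho(\varepsilon+\eta).$$

Now draw the order with probability proportional to $1/W$. By Eq. (2) and Jensen's inequality,

$$\Delta=\log\mathbb E[W/W']\ge\mathbb E\log(W/W').$$

By Lemma 1, transposing two positions changes $W$ by a factor of at most $e^{\Lambda t}\le C$. Any placement of the $j$ pattern points is carried to any other by at most $j$ transpositions. Their positions are therefore uniform up to a constant factor. With probability at least $c$ they all lie in the first half, so $\mathbb Em\ge ck$. This proves Eq. (12).

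*Step 5: summation by parts.* Fix $K\ge1$ and take $r$ large enough that $\eta\le\varepsilon_0$. Let $f$ be $\log R$ clipped to $[-K-1,K+1]$, and let $g=\mathbf 1\{|\log R|\le K\}$. By Step 4,

$$f(U\cup y')-f(U\cup y)\ge c_1\rho\,g(U\cup y)-C\rho\,\mathbf 1\{\varepsilon>\varepsilon_0\}.$$

Apply $\langle\cdot\rangle$ and use Eqs. (9)–(11):

$$c_1\rho\,\langle g(U\cup y)\rangle\le\mathbb E_p[(F'-F)f]+CK\rho\eta M\le K\big(C\rho\eta M+C_r\sqrt M\big).$$

Since $\chi\le1$, we also have $M\,\mathbb E_pg\le\langle g(U\cup y)\rangle+\mathbb E_p|F-M|$. Eqs. (7) and (8) give $\rho\sqrt M\ge c_r\sigma$. Therefore

$$p(|\log R|\le K)\le K(C\eta+C_r/\sigma).$$

Markov's inequality gives $p(R>e^K)\le e^{-K}$. Hence

$$1-d_{\rm TV}=\mathbb E_p\min(1,R)\le2e^{-K}+K(C\eta+C_r/\sigma).$$

Let $\sigma\to\infty$, then $r\to\infty$, and then $K\to\infty$. ∎

## E PROOF OF THEOREM 3

The ratios in the theorem are invariant under rescaling, so we work on $[0,1]$. We may assume $k\ge2$. By Eq. (4), it suffices to bound $p$ from above and $\pi$ from below.

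Let $\mathcal V(x)=\prod_{a<b}(x_b-x_a)$ and $\Xi=\operatorname{diag}(x_1,\dots,x_k)$. The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) states that, for $\beta>0$,

$$\det\big[e^{\beta x_ax_b}\big]=c_{k,\beta}\,\mathcal V(x)^2\int e^{\beta\operatorname{tr}(\Xi Q\Xi Q^*)}dQ,$$

with Haar probability measure on the unitary matrices $Q$. Taking $\beta=\lambda^{-2}$ gives

$$\det L_X=c_{k,\beta}\,\mathcal V(x)^2e^{u(x)},\qquad u(x)=\log\int e^{\beta[\operatorname{tr}(\Xi Q\Xi Q^*)-\operatorname{tr}\Xi^2]}dQ . \tag{13}$$

Since $0\preceq\Xi\preceq I$, we have $-\beta k\le u\le0$ and $|\partial u/\partial x_a|\le2\beta$.

*Upper bound on $p$.* The monic Chebyshev polynomial of degree $m$ on $[0,1]$ is bounded by $2\cdot4^{-m}$. Hadamard's inequality gives $\mathcal V^2\le(4k)^k\prod_{m<k}16^{-m}$. The monic Legendre polynomial has squared norm $\big((2m+1)\binom{2m}m^2\big)^{-1}\ge16^{-m}$, so $\int\mathcal V^2\ge k!\prod_{m<k}16^{-m}$. Thus $p\le(4e^{1+\beta})^k$ everywhere.

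*Lower bound on $\pi$.* Choose $d$ with $10^{d-1}\le k/2<10^d$. Generate each greedy point by drawing its first $d$ decimal digits one at a time, and then its position in the remaining interval.

Suppose a digit is drawn with conditional probabilities $w_0,\dots,w_9$. Its *affinity* is $\sum_b\sqrt{w_b/10}\le1$. Call the draw *uneven* if $\max_bw_b\ge e^{1/400}\min_bw_b$. By compactness, an uneven draw has affinity at most $e^{-c_0}$, for an absolute constant $c_0>0$.

Let $I$ be a decimal interval with $10^{1-d}\le|I|\le\lambda^2/400$. Let $x_{i+1}$ and $x_{i'+1}$ be two consecutive visits to $I$. We claim that at least one of them chooses its subinterval of $I$ by an uneven draw.

By Eq. (13), the ratio of the later sampling density to the earlier one is $\exp(\psi+\tilde u)$, where

$$\psi(y)=\sum_{i<m\le i'}2\log|y-x_m|,\qquad|\tilde u'|\le4\beta .$$

Among the points in this sum, only $x_{i+1}$ lies in $I$. Almost surely, one closed half of $I$ contains none of them. On that half, $\psi''\le-2/|I|^2$.

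Take the first, third and fifth of the five subintervals of that half. By the mean value theorem, the ratios of their masses under the two densities are the values of $\exp(\psi+\tilde u)$ at points $y_1<y_2<y_3$. Consecutive points are at least $|I|/10$ apart, so concavity gives

$$\psi(y_2)\ge\min\{\psi(y_1),\psi(y_3)\}+1/100 .$$

The function $\tilde u$ varies by at most $2\beta|I|\le1/200$ on the half. Two of the mass ratios therefore differ by a factor of at least $e^{1/200}$. This is impossible unless one of the two draws is uneven, which proves the claim.

At each admissible length there are at most $k/2$ intervals, and hence at least $k/4$ disjoint pairs of consecutive visits. Almost surely, there are thus at least $\frac k4(\log_{10}k-C_\lambda)$ uneven draws.

The density $\pi$ is the product of the factors $10w_b$ of the chosen digits and of the final position densities, taken relative to the uniform law. The conditional mean of $(10w_b)^{-1/2}$ is the affinity of the draw. For a final position, the corresponding mean is at most one. Hence

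$$\mathbb E_\pi\Big[\pi^{-1/2}\Big/\prod\text{affinities}\Big]\le1 .$$

By Markov's inequality, with probability at least $1-e^{-k}$,

$$\log\pi\ge\tfrac12c_0k(\log_{10}k-C_\lambda)-2k .$$

Inserting both bounds into Eq. (4) proves the theorem. ∎

## F PROOFS OF THEOREMS 4 AND 5

**Theorem 4, exact process.** Lemma 2(b) gives $\log\det(I+t\Sigma)\le C_1k$. Partition $\mathbb H$ into $q$ equal cubes, with $2C_1k/\log k\le q\le Ck/\log k$. By Lemma 3(c), $\mathbb EN\ge qk^{-1/2}\to\infty$. Chebyshev's inequality shows that some cube is empty with probability tending to one. In the unit cube, its center is at distance at least $cq^{-1/D}$ from the sample.

**Theorem 4, greedy process.** Suppose $x$ is at distance more than $r$ from $X$, and put $r'=\min(1,r)$. Rescale a fixed smooth bump to obtain $f$ with $f(x)=1$ and support radius $r'$. Its squared norm in the kernel's Hilbert space is $C\int|\hat f|^2/s\le Cr'^{-2\nu}$. Since $f$ vanishes on $X$,

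$$v_X(x)\ge f(x)^2/\|f\|^2\ge c\min(1,r)^{2\nu}.$$

For a large constant $K$, choose $z$ within a factor of two of

$$K\Big[(\log k)^{1/(D+2\nu)}+(\rho^{-2\nu/D}\log k)^{1/D}\Big]$$

such that cubes of side $r=z\rho^{-1/D}$ tile $\mathbb X$. There are at most $k$ such cubes. If $h>(1+\sqrt D)zk^{-1/D}$, then one of them lies at distance more than $r$ from $X$ in the rescaled domain. That cube $B$ is empty, and $\int_Bv_X\ge w:=cr^D\min(1,r)^{2\nu}$.

Apply Lemma 4 with $u=\rho^\alpha$. Lemma 2(b) gives $\det(I+u\Sigma)^{1/m}\le C$, and

$$wu=c\,z^D\min(\rho^{1/D},z)^{2\nu}\ge cK^D\log k .$$

For large $K$, the probability in Lemma 4 tends to zero. ∎

**Theorem 5, part 1.** Put $u=(\log V)^4$ and $m=\lfloor k/2\rfloor$. If the constant in the lower bound on $k$ is large, Lemma 2(c) gives $\det(I+u\Sigma)^{1/m}\le u^{1/2}$.

Fix $\epsilon>0$. The function $\sqrt{v_X}$ is 1-Lipschitz, because $\|\phi_x-\phi_y\|\le|x-y|$. Tile $\mathbb X$ with at most $C_\epsilon V$ equal cubes of diameter at most $\sqrt\epsilon/2$. If $\sup v_X\ge\epsilon$, then $v_X\ge\epsilon/4$ on one of them. That cube $B$ is empty, and $\int_Bv_X\ge c_\epsilon$. By Lemma 4, this has probability at most

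$$e^{-m}+C_\epsilon V\exp(-c_\epsilon\log^2V)\to0 .$$

**Theorem 5, part 2.** By Lemma 2(c), $\log t\le C\rho_+^{2/D}$ and $\log\det(I+t\Sigma)\le CV\rho_+^{1+2/D}$. Partition $\mathbb H$ into $q=V/(2b^D)$ cubes of side $b$, where

$$2^{-D}c_2\log V\le b^D\rho_+^{1+2/D}\le c_2\log V . \tag{14}$$

For a small constant $c_2$, Lemma 3(c) gives $\mathbb EN\ge qV^{-1/2}\to\infty$. Thus $N\ge\mathbb EN/2$ with probability tending to one.

The hypothesis on $k$ gives $\log V\ge(\rho_+/c)^{2+2/D}$ for large $V$. By Eq. (14), $b\to\infty$, and $b^2\ge64\log t$ if the constant $c$ in the theorem is small enough.

Let $B^\circ$ be the concentric cube of side $b/2$ in $B$. Given that $B$ is empty, $X$ is a k-DPP on $\mathbb X\setminus B$. For $y\in B^\circ$, Lemma 3(b) gives

$$\mathbb E[1-v_X(y)\mid B\text{ empty}]\le t\int_{|z|>b/4}e^{-|z|^2}dz\le Ce^{-b^2/64}=:\delta\to0 .$$

Call an empty cube *bad* if the average of $1-v_X$ over $B^\circ$ exceeds $\sqrt\delta$. The expected number of bad cubes is at most $\sqrt\delta\,\mathbb EN$. By Markov's inequality, their number is below $\mathbb EN/2$ with probability tending to one. So, with probability tending to one,

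$$\text{some cube }B\text{ is empty and the average of }v_X\text{ over }B^\circ\text{ is at least }1-\sqrt\delta. \tag{15}$$

This proves part 2. ∎

## G PROOF OF THEOREM 2, PARTS 2(b) AND 2(c)

By part 2(a) and passage to subsequences, we may assume $\rho\to\infty$. Then also $k\to\infty$.

In case (b), the greedy upper bound in Theorem 4 is $o\big((\log k/k)^{1/D}\big)$. The event $\{h\ge c(\log k/k)^{1/D}\}$ therefore has probability tending to one under the k-DPP and to zero under the greedy sampler.

In case (c), we have $V\to\infty$, and the event in Eq. (15) has probability tending to one under the k-DPP. For the greedy sampler, apply Lemma 4 to the same cubes, with $w=b^D/2^{D+1}$ and $u=\exp(c_3\rho^{2/D})$. For a small constant $c_3$, Lemma 2(c) gives $\det(I+u\Sigma)^{1/m}\le u^{1/2}$. By Eq. (14),

$$\frac{wu^{1/2}}{\log V}\ge c\,\rho^{-1-2/D}\exp\big(c_3\rho^{2/D}/2\big)\to\infty .$$

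There are at most $V$ cubes, so the event in Eq. (15) has greedy probability tending to zero. In both cases $d_{\rm TV}\to1$. ∎
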